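# Public-data Assisted Private Stochastic Optimization: A Short Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lower bound of Ullah, Menart, Bassily, Guzmán and Arora for differentially private stochastic convex optimization with $n$ samples, of which $n_{\rm pub}$ are public. It states that the worst-case excess risk in dimension $d$ is $\Omega\big(\min\big\{\frac1{\sqrt{n_{\rm pub}}},\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big\}\big)$, with a further factor $\sqrt{\log(1/\delta)}$ on the last term in high dimension. We derive all of these terms from one hard instance and two elementary lemmas, under weaker assumptions and with no reduction from mean estimation. Our logarithm is $\log(1/(n\delta))$. It has the order of $\log(1/\delta)$ except in a corner of the parameter range where $\epsilon\le n^{-1+o(1)}$. In that corner we show that the original statement can fail, and that our bound is the optimal one.

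## 1 Introduction

Differential privacy has a statistical cost, and in convex optimization this cost grows with the dimension [BST14, BFTT19]. A learner who also holds samples that need no protection may hope to pay less. The main theorem of Ullah et al. [UMBGA24] rules this out in the worst case. One cannot substantially beat the better of two baselines: learning from the public samples alone, or protecting every sample.

The original proof has several layers. It first establishes two mean estimation bounds, on two different instances. The second of these, which supplies the dependence on $\delta$, clips the estimator and controls with high probability how often each point is repeated. Both bounds are then transferred to optimization using concentration of the norm of the mean, and the non-private term is imported separately. We show that all these layers can be removed.

### 1.1 Our Contributions

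**One Argument for All Regimes.** We work directly with a linear loss and a population of $N$ random points. The first lemma is a posterior mean calculation. It shows that the expected loss of *any* algorithm is an exact multiple of its correlation with these points. The second lemma bounds this correlation, using Cauchy–Schwarz for points that occur in the public data and group privacy for the others. Choosing parameters gives Theorem 1. The only outside tool beyond basic probability is Hoeffding's inequality.

The proof allows every $d\ge1$ and every $\delta\le 1/(3n)$, including $\delta=0$, and puts no condition on $n_{\rm pub}$. The bounds for pure privacy, mean estimation and strongly convex losses follow at once.

**The Form of the Logarithm.** In the high-dimensional regime of [UMBGA24], we show that our lower bound is attained up to a constant (Proposition 1). Consequently, Theorem 1 gives the original bound wherever that bound is true. We also exhibit parameters, with very small $\epsilon$, at which it is not.

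### 1.2 Related Work

Correlation arguments for privacy lower bounds come from fingerprinting codes [BUV14, DSSUV15], and were applied with public data in [BCMNUW20]. Concurrently with [UMBGA24], Lowy et al. [LLHR24] obtained the rate up to logarithmic factors, under a symmetry assumption on the algorithm.

The closest earlier simplification is by Setlur, Thaker and Ullman [STU25], who use Narayanan's Bayesian approach [Nar23] for Gaussian mean estimation with public data. Their bound has no logarithmic factor in $1/\delta$, and carrying it to Lipschitz optimization would still require truncation and a reduction. Without public data, Voitovych et al. [VHADLR25] apply fingerprinting with sub-Gaussian scores directly to convex optimization, and recover both private and non-private bounds. Feldman, Lyu and Talwar [FLT26] give short proofs of private estimation bounds through strong data processing. These two approaches also do not obtain the logarithmic factor, and [FLT26] asks whether their method can do so and remain simple.

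Most of our ingredients come from this literature.

- The correlation identity for a beta prior is due to Steinke and Ullman [SU17]. We derive it from the posterior mean, in the manner of [Nar23, STU25], and apply it to an optimizer, as in [VHADLR25].
- Repeating points to gain a logarithm is from [SU15], and doing so by i.i.d. resampling is from [CWZ21].
- Treating separately the points that occur in the public sample is from [UMBGA24].
- Comparing expectations under privacy by integrating tails is standard; see [FS17].

We add two observations. The identity stays exact for the *resampled* population, so no accuracy guarantee has to be transferred between problems. Also, group privacy can be *averaged* over the number of repetitions, which gives a single estimate covering both rare and frequent repetition.

## 2 Preliminaries

Norms are Euclidean unless marked otherwise, and logarithms are natural.

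**Public-Data Assisted Differential Privacy.** A dataset $S=(x_1,\dots,x_n)$ consists of $n_{\rm pub}$ public entries followed by $n_{\rm priv}=n-n_{\rm pub}$ private ones.

**Definition 1** (PA-DP [BNS13, BCMNUW20]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-PA-DP if $\mathbb P[\mathcal A(S)\in\mathcal E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all $S,S'$ that differ only in one private entry.

**Stochastic Convex Optimization (SCO).** Let $\mathcal W=\{w\in\mathbb R^d:\|w\|\le D\}$, and let $\ell(\cdot\,;x)$ be convex and $G$-Lipschitz on $\mathcal W$. The algorithm receives $S\sim\mathcal D^n$ and returns a point of $\mathcal W$. The risk and the excess risk are
$$L(w;\mathcal D)=\mathbb E_{x\sim\mathcal D}\,\ell(w;x),\qquad \Delta(w;\mathcal D)=L(w;\mathcal D)-\min_{v\in\mathcal W}L(v;\mathcal D).$$

## 3 Private Stochastic Convex Optimization with Public Data

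Throughout, $n,d\ge1$, $0<\epsilon\le1$ and $0\le\delta\le\frac1{3n}$. Define
$$\Phi=\min\Big\{\frac1{\sqrt{n_{\rm pub}+1}},\ \frac1{\sqrt n}+\frac{\sqrt{d\Lambda}}{n\epsilon}\Big\},\qquad
\Lambda=\begin{cases}\log\frac1{n\delta}, & d\ge80^2\,n\epsilon,\\[2pt] 1,&\text{otherwise.}\end{cases}$$
We read $\log(1/0)$ as $\infty$. In all cases $\Lambda\ge1$.

### 3.1 Lower Bound for Stochastic Convex Optimization

**Theorem 1.** *Let $\ell(w;x)=-\frac G{\sqrt d}\langle w,x\rangle$ for $x\in\{\pm1\}^d$. Every $(\epsilon,\delta)$-PA-DP algorithm $\mathcal A$ satisfies, for some distribution $\mathcal D$ on $\{\pm1\}^d$,*
$$\mathbb E\,\Delta(\mathcal A(S);\mathcal D)\ \ge\ \frac{GD\,\Phi}{840}.$$

The loss is linear, so the bound also holds for generalized linear models. The full proof is in Appendix B.1.

**Proof Idea.** Draw a mean $\mu$ with coordinates of order $1/r$, draw $N\ge20r^2$ sign vectors with that mean, and let $\mathcal D$ be uniform on them. An algorithm with excess risk much below $1/r$ must have total correlation more than $r\sqrt d$ with these vectors. The vectors seen in public contribute at most $\sqrt{d\,n_{\rm pub}}$. Any other vector is sampled about $n/N$ times, so its effective privacy parameter is $a\approx n\epsilon/N$. It contributes $O(\min\{a,\sqrt a\})$, plus a term in $\delta$ that is harmless for $a\le\log(1/(n\delta))$. The gap between $a$ and $\sqrt a$ produces the factor $\sqrt\Lambda$.

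**Comparison with the Original Statement.** The theorem in [UMBGA24, Section 3.1] assumes $\epsilon\le1$, $\delta\le\frac1{16nd}$ and $d$ sufficiently large. Its rate has $\log(1/\delta)$ in place of $\Lambda$ when
$$d\ge c\,n\epsilon\quad\text{and}\quad n_{\rm pub}\le\frac{n\epsilon}{c\log(1/(\sqrt{nd}\,\delta))},\tag{1}$$
and has $1$ in place of $\Lambda$ otherwise. Here $c$ is a universal constant, set to $120^2$ in their proof; any $c\ge80^2$ works below. We write $n_{\rm pub}+1$ for their $n_{\rm pub}$ only to cover $n_{\rm pub}=0$.

Outside (1), Theorem 1 gives the original bound because $\Lambda\ge1$. Under (1), we have
$$\log(1/\delta)=\Lambda+\log n\qquad\text{and}\qquad\Lambda\ge\log d\ge\log(n\epsilon).$$
So $\log(1/\delta)\le(1+1/\gamma)\Lambda$ as soon as **any one** of
$$\epsilon\ge n^{-1+\gamma},\qquad d\ge n^{\gamma},\qquad\delta\le n^{-1-\gamma}$$
holds for a fixed $\gamma>0$, and the original bound again follows. For the parameters that remain, no bound stronger than ours is possible.

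**Proposition 1.** *Suppose $d\ge80^2n\epsilon$ and $\delta\le\frac1{16nd}$. For every convex $G$-Lipschitz loss, some $(\epsilon,\delta)$-PA-DP algorithm has expected excess risk $O(GD\,\Phi)$ on every distribution.*

For example, take $n_{\rm pub}=1$, $\epsilon=(\log n)^2/n$, $d=\lceil(\log n)^3\rceil$ and $\delta=\frac1{16nd}$. Whatever the value of $c$, condition (1) holds for large $n$, and the original statement asserts excess risk $\Omega(GD)$. Proposition 1 achieves $O\big(GD\sqrt{\log\log n/\log n}\big)$. The change in the logarithm is therefore necessary.

**Lower Bound for Pure Privacy.** Setting $\delta=0$ in Theorem 1 gives the following.

**Corollary 1.** *If $d\ge80^2n\epsilon$, every $(\epsilon,0)$-PA-DP algorithm has worst-case expected excess risk at least $GD/(840\sqrt{n_{\rm pub}+1})$.*

### 3.2 Lower Bounds for Mean Estimation and Strongly Convex Losses

A mean estimator becomes a linear optimizer when its output is normalized. The companion bounds of [UMBGA24] are thus consequences of Theorem 1.

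**Corollary 2.** *Every $(\epsilon,\delta)$-PA-DP mean estimator has expected error at least $R\,\Phi/1680$ on some distribution over the ball of radius $R$. Moreover, there is a $\lambda$-strongly convex, $G$-Lipschitz loss on the ball of radius $G/(2\lambda)$ for which every $(\epsilon,\delta)$-PA-DP algorithm has worst-case expected excess risk $\Omega(G^2\Phi^2/\lambda)$.*

Proposition 1 and Corollary 2 are proved in Appendix B.3.

## A Additional Preliminaries

**Hoeffding's Inequality.** Let $z\in\{\pm1\}^d$ have independent coordinates and mean $\mu$, and let $\|v\|\le1$. For $t\ge0$, each of the events $\langle v,z-\mu\rangle\ge t$ and $\langle v,z-\mu\rangle\le-t$ has probability at most $e^{-t^2/2}$.

**Group Privacy.** Let $S,S'$ differ only in private entries, and in at most $k$ of them. Put $p=\mathbb P[\mathcal A(S)\in\mathcal E]$ and $q=\mathbb P[\mathcal A(S')\in\mathcal E]$. Then
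$$|p-q|\le(e^{k\epsilon}-1)\,(q+\delta/\epsilon).\tag{2}$$
Indeed, for $k=1$, Definition 1 and $1+\epsilon\le e^\epsilon$ give $p+\delta/\epsilon\le e^\epsilon(q+\delta/\epsilon)$. By iteration and symmetry, $p+\delta/\epsilon$ and $q+\delta/\epsilon$ are within a factor $e^{k\epsilon}$ of each other, which implies (2).

## B Missing Proofs from Section 3

### B.1 Proof of Theorem 1

Rescale so that $G=D=1$. Fix a real $r\ge1$ and an integer $N\ge20r^2$, both to be chosen later. Put $b=9r^2$ and $K=2b+2$, so that $K\le20r^2\le N$. The instance is generated as follows.

1. Draw the coordinates of $\mu\in[-1,1]^d$ independently, with density proportional to $(1-t^2)^b$.
2. Given $\mu$, draw $z_1,\dots,z_N\in\{\pm1\}^d$ independently, each with independent coordinates and mean $\mu$. Let $\mathcal D$ be uniform on the list $z=(z_1,\dots,z_N)$. Its mean is $\bar z=\frac1N\sum_jz_j$.
3. Draw independent uniform indices $I_1,\dots,I_n\in[N]$. Let $S=(z_{I_1},\dots,z_{I_n})$ and $w=\mathcal A(S)$.

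Given $z$, we have $S\sim\mathcal D^n$. It therefore suffices to lower bound the expectation, over all three steps, of
$$\Delta(w;\mathcal D)=\frac{\|\bar z\|-\langle w,\bar z\rangle}{\sqrt d}.$$
We do so through the correlation
$$T=\frac1{\sqrt d}\sum_{j=1}^N\mathbb E\langle w,z_j-\mu\rangle.$$

**Lemma 1.** *If $T\le r$, then $\mathbb E\,\Delta(w;\mathcal D)\ge\frac1{20r}$.*

*Proof.* Suppose coordinate $s$ equals $+1$ in $N_+$ of the vectors $z_j$ and $-1$ in the other $N_-$. By Bayes' rule, the law of $(1+\mu_s)/2$ given $z$ is $\mathrm{Beta}(b+1+N_+,\,b+1+N_-)$. Hence $\mathbb E[\mu_s\mid z]=\frac{N_+-N_-}{N+K}$, that is, $\mathbb E[\mu\mid z]=\frac N{N+K}\bar z$. Since $w$ and $\mu$ are independent given $z$,
$$\sqrt d\,T=N\,\mathbb E\langle w,\bar z-\mu\rangle=\frac{NK}{N+K}\,\mathbb E\langle w,\bar z\rangle .$$
It follows that
$$\frac{\mathbb E\langle w,\bar z\rangle}{\sqrt d}=\Big(\frac1K+\frac1N\Big)T\le\frac{2r}K.$$
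Next, $\mathbb E[\bar z\mid\mu]=\mu$, so Jensen's inequality gives $\mathbb E\|\bar z\|\ge\mathbb E\|\mu\|\ge\mathbb E\|\mu\|_1/\sqrt d$. Thus
$$\frac{\mathbb E\|\bar z\|}{\sqrt d}\ge\mathbb E|\mu_1|=\frac{\int_0^1t(1-t^2)^b\,dt}{\int_0^1(1-t^2)^b\,dt}\ge\frac{1/K}{\int_0^\infty e^{-bt^2}dt}\ge\frac{\sqrt b}K=\frac{3r}K.$$
Subtracting, $\mathbb E\,\Delta(w;\mathcal D)\ge r/K\ge1/(20r)$. ∎

**Lemma 2.** *Let $a=2n\epsilon/N$. Then $T\le\sqrt n$, and*
$$T\le\sqrt{n_{\rm pub}}+8n\delta e^a+\frac{6N\min\{a,\sqrt a\}}{\sqrt d}.\tag{3}$$

*Proof.* Condition throughout on $\mu$ and on the indices of the public entries. Let $J\subseteq[N]$ be the set of values that these indices take.

**Points Seen in Public.** The vectors $z_j-\mu$ are independent and centered, with $\mathbb E\|z_j-\mu\|^2\le d$. Since $\|w\|\le1$,
$$\sum_{j\in J}\mathbb E\langle w,z_j-\mu\rangle\le\mathbb E\Big\|\sum_{j\in J}(z_j-\mu)\Big\|\le\sqrt{d\,|J|}\le\sqrt{d\,n_{\rm pub}}.\tag{4}$$
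The same calculation with all $n$ indices fixed gives $T\le\sqrt n$, because a point that is never sampled is independent of $w$ and contributes zero.

**The Other Points.** Fix $j\notin J$, and let $k$ be the number of $i$ with $I_i=j$. All these entries are private, and $k\sim\mathrm{Bin}(n_{\rm priv},1/N)$. As $e^\epsilon-1\le2\epsilon$,
$$\mathbb E\,e^{k\epsilon}=\Big(1+\frac{e^\epsilon-1}N\Big)^{n_{\rm priv}}\le e^a.\tag{5}$$
Let $w'$ be the output of $\mathcal A$ when these $k$ entries are overwritten by $(1,\dots,1)$. Set
$$X=\langle w,z_j-\mu\rangle,\qquad Y=\langle w',z_j-\mu\rangle.$$
Both lie in $[-2\sqrt d,2\sqrt d]$. Given $I=(I_1,\dots,I_n)$, the vector $w'$ is independent of $z_j$. So, given $I$, the variable $Y$ is centered and obeys Hoeffding's inequality.

For fixed $I$ and $z$, apply (2) to the event $\{v:\langle v,z_j-\mu\rangle>t\}$ if $t\ge0$, and to its complement if $t<0$. Averaging over $z$ gives, for every real $t$,
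$$\mathbb P[X>t\mid I]-\mathbb P[Y>t\mid I]\le(e^{k\epsilon}-1)\big(e^{-t^2/2}+\delta/\epsilon\big).$$
Now average over $I$ using (5), and integrate over $t$. Since $\mathbb EY=0$ and a difference of probabilities is at most $1$,
$$\mathbb EX=\int_{-2\sqrt d}^{2\sqrt d}\big(\mathbb P[X>t]-\mathbb P[Y>t]\big)\,dt\le\int_{\mathbb R}\min\big\{1,(e^a-1)e^{-t^2/2}\big\}\,dt+\frac{4\sqrt d\,\delta}\epsilon(e^a-1).$$

If $a\le1$, the last integral is at most $\sqrt{2\pi}\,(e^a-1)\le6a$. For every $a$, its integrand is at most $\min\{1,2a/t^2\}$, because $\frac{e^a-1}a\le\frac{e^u-1}u\le\frac{e^u}u$ when $u=t^2/2\ge a$. So the integral is also at most $4\sqrt{2a}\le6\sqrt a$. Using $e^a-1\le ae^a$ in the remaining term,
$$\mathbb EX\le6\min\{a,\sqrt a\}+\frac{8\sqrt d\,n\delta e^a}N.$$
Sum over the at most $N$ indices $j\notin J$, add (4), and divide by $\sqrt d$ to obtain (3). ∎

**Combining the Bounds.** First take $r=\sqrt n$ and $N=20n$. The two lemmas give a distribution with expected excess risk at least $1/(20\sqrt n)$.

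Next take
$$r=2\Big(\sqrt{n_{\rm pub}}+8+\frac{12\,n\epsilon}{\sqrt{d\Lambda}}\Big),\qquad N=\Big\lceil20r^2+\frac{2n\epsilon}\Lambda\Big\rceil.$$
Then $a\le\Lambda$, so $n\delta e^a\le1$. If $d<80^2n\epsilon$, then $\Lambda=1$ and the last term of (3) is at most $6Na/\sqrt d=12n\epsilon/\sqrt{d\Lambda}$. If $d\ge80^2n\epsilon$, we use $N\le21r^2+2n\epsilon/\Lambda$ to bound that term by
$$6\sqrt{\frac{2n\epsilon N}d}\le6r\sqrt{\frac{42\,n\epsilon}d}+\frac{12\,n\epsilon}{\sqrt{d\Lambda}}\le\frac r2+\frac{12\,n\epsilon}{\sqrt{d\Lambda}}.$$
In both cases $T\le r$, so Lemma 1 gives a distribution with expected excess risk at least $1/(20r)$.

Finally, $r\le17\sqrt{n_{\rm pub}+1}+24n\epsilon/\sqrt{d\Lambda}$. Therefore
$$\Phi\le\frac1{\sqrt n}+\min\Big\{\frac1{\sqrt{n_{\rm pub}+1}},\frac{\sqrt{d\Lambda}}{n\epsilon}\Big\}\le\frac1{\sqrt n}+\frac{41}r\le840\max\Big\{\frac1{20\sqrt n},\frac1{20r}\Big\}.$$
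One of the two distributions thus proves the theorem. ∎

### B.2 Discussion of the Analysis

We indicate why the main steps of the original proof are no longer needed.

*Clipping.* For a mean estimator, the tail bound on the correlation must scale with the estimator's accuracy, which is known only in expectation. This is the reason for clipping in [UMBGA24]. An optimizer satisfies $\|w\|\le1$ on every input, so Hoeffding's inequality applies directly.

*The reduction.* Turning an optimizer into a mean estimator requires knowing the length of the mean, and hence norm concentration and large $d$. Lemma 1 needs only the one-dimensional moment $\mathbb E|\mu_1|$. It has no accuracy hypothesis or boundary terms, and the whole effect of resampling is the summand $1/N$.

*Repetitions.* The group privacy bound is affine in $e^{k\epsilon}$, so (5) replaces the Bernstein bound, the union bound and the conditioning on a good event. It remains effective when $N\gg n$ and most points are never sampled. This is why one instance serves both regimes.

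The difference in the logarithm also arises at this last step. The proof in [UMBGA24] takes the additive privacy parameter of a group of size $k$ to be $e^{k\epsilon}\delta$, which omits the factor $1/\epsilon$ present in (2).

### B.3 Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Stochastic gradient descent on the public data, or the output $0$ if there is none, has excess risk $O(GD/\sqrt{n_{\rm pub}+1})$. This suffices if $\delta=0$ or $\sqrt{d\Lambda}\ge n\epsilon$. Otherwise $n\epsilon>1$, and it remains to achieve $O(GD\sqrt{d\Lambda}/(n\epsilon))$. We use the standard device of subsampling, with two published results that play no part in Theorem 1.

- [BFTT19, Section 4]: For $\epsilon_0\le1$ and $0<\delta_0\le1/k^2$, there is an $(\epsilon_0,\delta_0)$-differentially private algorithm for convex $G$-Lipschitz losses that uses $k$ samples and has expected excess risk $O\big(GD\big(\frac1{\sqrt k}+\frac{\sqrt{d\log(1/\delta_0)}}{k\epsilon_0}\big)\big)$.
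- [BBG18]: Running an $(\epsilon_0,\delta_0)$-differentially private algorithm on $k$ of $n$ entries, chosen uniformly without replacement, is $\big(\log(1+\frac kn(e^{\epsilon_0}-1)),\frac kn\delta_0\big)$-differentially private.

Take $k=\lfloor n\epsilon\rfloor$, $\epsilon_0=\log2$ and $\delta_0=n\delta/k$. The subsampled algorithm is $(\epsilon,\delta)$-differentially private in all $n$ entries. Since $n\epsilon/2\le k\le d\le1/(n\delta)$, we have $\delta_0\le1/k^2$, $\log(1/\delta_0)\le2\Lambda$ and $1/\sqrt k\le\sqrt d/k$. Its excess risk is therefore $O(GD\sqrt{d\Lambda}/(n\epsilon))$. ∎

*Proof of Corollary 2.* Scale the data of Theorem 1 by $R/\sqrt d$, and let $\theta$ be the resulting mean. Given a PA-DP estimator $\hat\theta$, put $w=\hat\theta/\|\hat\theta\|$, with $w=0$ if $\hat\theta=0$. Then $w$ is also PA-DP, and its excess risk for $G=R$ and $D=1$ is
$$\|\theta\|-\langle w,\theta\rangle=\|\theta\|-\|\hat\theta\|+\langle w,\hat\theta-\theta\rangle\le2\|\hat\theta-\theta\|.$$
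Theorem 1 gives the first claim.

For the second, use the loss $\frac\lambda2\|w-x\|^2$, as in [BST14], with $w$ and $x$ in the ball of radius $R=G/(2\lambda)$. It is $G$-Lipschitz and $\lambda$-strongly convex, and its excess risk is $\frac\lambda2\|w-\theta\|^2$. The first claim and Jensen's inequality complete the proof. ∎
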